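# Optimal Search Time in Connectivity-Constrained Mobile Sensor Networks and the Exact Price of Connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A connected team of $n$ mobile sensors must locate a stationary target in an $R\times R$ region from fused reports that contain misses and false alarms. We determine the minimum expected search time over all adaptive planners as $R\to\infty$, including its leading constant, for every bounded prior density. When measurement variance grows quadratically with distance and the communication range $r_c$ is fixed, the minimum is asymptotic to
$$\frac{MR^2}{n\,\max\{\,vr_c,\ \pi\kappa\log(R/n)/\log(n\log R)\,\}} .$$
Here $v$ is the speed, $M$ and $\kappa$ are explicit constants of the prior and the detector, and $n$ may grow like any power of $R$ below the first. We also solve the problem without the connectivity constraint, and for variance exponents between one and two. Comparing the solutions gives the exact factor by which connectivity slows the search. The optimal planners screen cells from afar and then inspect the survivors. Every planner that discards weak reports at a fixed threshold loses an unbounded factor when $n=R^{o(1)}$.

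## I. INTRODUCTION

Robot teams that search for a missing person or object must pool noisy measurements, and pooling requires them to stay in radio contact. Ziavras, Zhang, Sundaram and Brinton [1] model this task with inverse-variance fusion, a Neyman–Pearson detector and a shared Bayesian belief. They prove convergence of the belief and bound the search time, assuming that the planner revisits cells often enough. Their analysis leaves open how fast the best planner is, and how much time is lost by staying connected. We answer both questions for large planar regions.

**Key Challenges.** Two effects determine the answer.

*1. Weak reports add up.* One distant report says almost nothing. Under the quadratic sensing cost of [1], however, the information summed over all distant cells diverges. The sensor therefore cannot be replaced by a footprint of fixed radius.

*2. False alarms must be chased.* After $I$ nats of weak evidence per cell, a fraction of about $e^{-I}$ of the empty cells still resemble the target. Free agents can visit these cells separately, whereas connected agents travel together. A lower bound must cover every way of steering in response to the reports.

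**Main Contributions.**

- **Optimal Search Time:** We prove matching upper and lower bounds, with the leading constant (Theorems V.6 and V.7). The planners satisfy the speed, collision and connectivity constraints at every step. No revisiting condition is assumed.
- **Reduction to Coverage:** We show that, up to a vanishing probability, an adaptive planner can find the target only where it would have passed nearby or gathered a critical amount of information *had no target been present* (Lemma V.3).
- **Price of Connectivity:** For quadratic cost, fixed range and $n=R^{o(1)}$, connectivity multiplies the optimal time by asymptotically $1+\log n/\log\log R$. For larger teams, there is an explicit critical size at which a stretched chain overtakes a compact formation (Corollary V.8).

## II. RELATED WORKS

Classical search theory allocates effort through a prescribed detection function [2]. Following a broad search with an investigation of contacts is an old idea [2], [3], and repeated screening also underlies distilled sensing [4]. Our planners use this architecture. Our contribution is to identify the critical amount of screening under motion constraints and to prove that no other architecture is faster.

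With travel costs, optimal search is NP-hard [5]. Algorithms with guarantees exist for special cases without false positives [6], and general informative path planning admits polylogarithmic approximations [7]. AdaSearch [8] applies successive elimination to source seeking along a fixed path. Active hypothesis testing gives sharp constants for a fixed number of cells as the error probability vanishes, including with switching costs [9], [10]. Many streams with switching costs are studied in [11], and query-dependent noise in [12]. These works do not determine the optimal time for a connected team with long-range sensors.

Several ingredients are borrowed. Likelihood-ratio martingales are used for this model in [1], and truncating them before taking second moments is a standard device in sparse detection [13]. Our limiting problem resembles effective coverage control [14], with a threshold that is derived instead of prescribed. Lemma V.4 uses the divisible sandpile of Levine and Peres [15], a discrete form of partial balayage from potential theory.

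## III. PROBLEM FORMULATION

### A. Search Space and Motion Constraints

The region $X=[0,R]^2$ is divided into $R^2$ unit cells, identified with their centers. Fix a bounded probability density $\varphi$ on $[0,1]^2$, and write $\varphi(A)=\int_A\varphi$. The prior mass of $A\subseteq X$ is $\phi(A)=\varphi(A/R)$. The target cell $p$ is drawn from $\phi$.

The agents have positions $x_i(t)\in\mathbb R^2$ at integer times. Each moves at most $v$ per step, and any two are at least $d_c$ apart. The graph joining agents within distance $r_c$ must be connected at every step. Setting $r_c=\infty$ removes this constraint.

A *row* is a configuration in which the agents lie in order on a horizontal line, with a common spacing in $[d_c,r_c]$. The team starts in $X$ as a row of spacing $d_c$. Linear interpolation between rows passes only through rows, so each repositioning below is feasible in $O(R)$ steps.

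### B. Sensing Model

One sensor has variance $f(r)$ at distance $r$. We assume that $f$ is positive and nondecreasing, and that $f(r)\sim r^\alpha/2$ as $r\to\infty$ for some $\alpha\in(1,2]$. The cost $r^2/2+\epsilon$ of [1] has $\alpha=2$. As in [1], the fused signal-to-noise ratio (SNR) and detection probability are
$$s(q,x)=\sum_{i=1}^n\frac{\gamma_s}{f(\|q-x_i\|)},\qquad P_d(s)=\mathbf Q(\zeta-\sqrt s),\qquad \zeta=\mathbf Q^{-1}(P_{fa}),$$
where $\mathbf Q$ is the Gaussian tail function and $0<P_{fa}<1$.

At each step every cell returns a bit $y_t(q)$. Given the target and the past, these bits are independent. Their mean is $P_d(s(p,x(t)))$ at $p$ and $P_{fa}$ elsewhere. A planner may ignore reports, so this includes every choice of looked set in [1].

Let $\mathcal F_t$ contain the reports before time $t$ and the planner's randomness. We require $x(t)$ to be $\mathcal F_t$-measurable.

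### C. Optimization Problem

A strategy consists of a planner, a stopping time $\tau$ and an $\mathcal F_\tau$-measurable declaration $\hat p$. We study
$$T^*=\inf\{\mathbb E\tau:\ \mathbb P(\hat p\ne p)\le\eta\}.$$
Stopping when some belief reaches $1-\eta$, as in [1], is one admissible rule.

Let $\Lambda=\log R$ if $\alpha=2$, and $\Lambda=R^{2-\alpha}$ if $\alpha<2$. This is the order of the total information that one agent collects per step.

**Assumption III.1.** As $R\to\infty$:

- (A1) The quantities $\varphi,f,\gamma_s,P_{fa},v,d_c$ are fixed.
- (A2) The team size $n\ge1$ and range $r_c\in[2d_c,\infty]$ may vary, subject to $n\Lambda\le R^{1-\theta}$ for a fixed $\theta>0$.
- (A3) The error level satisfies $\eta\to0$ and $\log(1/\eta)=O(\log R)$.

**Constants.** Put
$$c_0=\frac{e^{-\zeta^2}}{4\pi P_{fa}(1-P_{fa})},\qquad \kappa=2c_0\gamma_s .$$
With $D$ the Bernoulli KL divergence, Taylor expansion as $s\to0$ gives
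$$D(P_d(s)\|P_{fa})\sim\frac{(P_d(s)-P_{fa})^2}{2P_{fa}(1-P_{fa})}\sim c_0s. \tag{1}$$
Thus an agent at a large distance $r$ supplies about $\kappa r^{-\alpha}$ nats per step.

For $\alpha=2$, define
$$W_c=\frac{\pi\kappa\log(R/n)}{\log(n\log R)},\qquad W_f=\frac{\pi\kappa\log R}{\log\log R},\qquad W=\min\{W_f,\max\{W_c,vr_c\}\},$$
$$M=\tfrac12\iint\min\{\varphi(z),\varphi(z')\}\,dz\,dz' .$$
Note that $W_c\le W_f$. The uniform prior has $M=1/2$.

For $\alpha<2$, a *schedule* is a nondecreasing family $(\mu_u)_{u\ge0}$ of measures on the plane, with $\mu_u$ of mass at most $u$. Define
$$U\mu(z)=\int\|z-z'\|^{-\alpha}d\mu(z'),\qquad V=\inf_{\text{schedules}}\int_0^\infty\varphi\{U\mu_u<1\}\,du. \tag{2}$$
A unit mass at the center of the unit square has potential at least one throughout the square, so $V\le1$. Since $\int\varphi\,U\mu_u=O(u)$, Markov's inequality gives $V>0$.

## IV. ALGORITHM METHODOLOGY

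Fix $\varepsilon\in(0,1/4)$. The planner alternates screening with inspection. It runs either in *block mode*, with scale $H=n\Lambda$, or in *chain mode*, with $H=\Lambda$.

### A. Screening

During screening the team occupies a predetermined sequence of rows. Let $\bar s_t(q)$ be the part of $s(q,x(t))$ due to agents at distance at least $\log R$ from $q$. The *dose* of $q$ is $I(q)=c_0\sum_t\bar s_t(q)$, summed over the screening steps.

A cell is *eligible* if $I(q)\ge(2+2\varepsilon)\log H$. An eligible cell is *flagged* if
$$\sum_t\sqrt{\bar s_t(q)}\,\big(y_t(q)-P_d(\bar s_t(q))\big)\ge-I(q)^{2/3}. \tag{3}$$

For $\alpha=2$, we screen a square $S$ of side comparable to $R$ by sweeping vertical lanes over $S$ enlarged by a margin $R/\log R$. There are two sweeps with a given rate $W_s$.

- *Compact sweep:* A row of spacing $d_c$ follows lanes $n\log^2R$ apart at speed $W_s/\log^2R$.
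- *Spread sweep:* A row of spacing $W_s/v$ moves at speed $v$ through adjacent bands of width $nW_s/v$.

All lanes are sampled at the same heights. We use three settings.

| Setting | Sweep | $W_s$ | Mode |
|---|---|---|---|
| (a) | compact | $(1-\varepsilon)W_c$ | block |
| (b) | compact | $\theta W_f/2$ | chain |
| (c) | spread | $(1-\varepsilon)\min\{W_f,vr_c\}$ | chain |

### B. Inspection

To *test* a cell, hold an agent on it for $m$ steps. Accept if the fraction of positive reports exceeds the midpoint of $P_{fa}$ and $P_d(\gamma_s/f(0))$. By Hoeffding's inequality and (A3), some $m=O(\log R)$ makes both error probabilities at most $\eta R^{-3}$.

Let $b=H\log H$. An inspection of $S$ nominally follows vertical lanes across $S$ at speed $(1-\varepsilon)v$. The lanes extend $3b$ beyond $S$ at both ends.

- In block mode the lanes are $H$ apart. Agent 1 follows them, carrying a rigid row of spacing $d_c$.
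- In chain mode the lanes are $g=(1-\varepsilon)\min\{r_c,H\}$ apart. The agents advance abreast on $n$ adjacent lanes, then move to the next $n$.

Call a flagged cell *isolated* if no other flagged cell is within distance $5b$. For an isolated cell $q=(q_1,q_2)$, let $\bar q_1$ be the abscissa of the nearest lane, and put
$$\xi_q(z)=\chi(\|z-q\|/b)\,\big(q_1-\bar q_1,\ -\operatorname{clip}(z_2-q_2)\big). \tag{4}$$
Here $\chi(r)=\min\{1,(2-r)^+\}$, and clip truncates to $[-vm,vm]$. An agent whose nominal position is $z$ goes to $z+\sum_q\xi_q(z)$. In block mode this rule is applied to agent 1, and the others follow rigidly.

**Algorithm 1: Screen and Inspect.** Stop and declare a cell as soon as its test accepts.

*For $\alpha=2$:*

1. Divide $X$ into $N^2$ equal squares, with $N$ fixed. Order them $S_1,S_2,\dots$ by decreasing prior mass.
2. For each square in turn, screen its cells and inspect it.
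3. Repeat step 2 with fresh data until a test accepts.

*For $\alpha<2$,* the input is a fixed finite list of finitely supported measures on $[0,1]^2$ and a time scale $T_0$.

1. Take the measures in order. For each atom of the current measure, of mass $a$ at $z$, hold a row of spacing $d_c$ at $Rz$ for $\lceil aT_0\rceil$ screening steps.
2. After each measure, compute flags from all screening so far and inspect $X$.
3. If the list ends, screen for $\lceil4T_0\rceil$ steps at each of two opposite corners and inspect $X$. Repeat this step with fresh data until a test accepts.

## V. ANALYSIS

Assumption III.1 is in force throughout. Limits in $R$ are taken with $\varepsilon$ and $N$ fixed.

### A. Planner Guarantees

**Lemma V.1 (Screening).** *An eligible target is flagged with probability $1-o(1)$. For large $R$, each empty cell is flagged with probability at most $H^{-2-\varepsilon}$. Both bounds are uniform over cells.*

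*Proof.* Agents in a row are at least $d_c$ apart, so $\bar s_t(q)=O((\log R)^{1-\alpha})=o(1)$.

At the target, the sum in (3) has nonnegative mean and variance $O(I)$. Chebyshev's inequality bounds the miss probability by $O(I^{-1/3})$.

At an eligible empty cell, $Y=\sum_t\sqrt{\bar s_t}(y_t-P_{fa})$ has independent centered summands of size $o(1)$. Its variance is $\sigma^2=P_{fa}(1-P_{fa})I/c_0$. A flag requires
$$Y\ge y^*:=\sum_t\sqrt{\bar s_t}\,(P_d(\bar s_t)-P_{fa})-I^{2/3}.$$
By (1), $y^*$ is positive and of order $I$, with $(y^*)^2/(2\sigma^2)\sim I$. Bernstein's inequality bounds the probability by $e^{-(1-o(1))I}\le H^{-2-\varepsilon}$. ∎

**Lemma V.2 (Inspection).** *For large $R$, an inspection obeys all motion constraints and tests every isolated flagged cell. Its duration does not depend on the flags, and is*
$$O\!\left(\frac{R^2}{n\Lambda}\right)\ \text{in block mode},\qquad \frac{(1+o(1))\,|S|}{(1-\varepsilon)vng}\ \text{in chain mode}.$$
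*An eligible target in $S$ is accepted with probability $1-o(1)$.*

*Proof.* The durations follow by counting lanes, since $b$, $H$ and $ng$ are $o(R)$.

The supports of different $\xi_q$ are at least $b$ apart. Hence at most one affects a given step or a given pair of neighbors. The vector in (4) has norm $O(H)$, and its coefficient is $1/b$-Lipschitz in $z$.

During a vertical step, the change in the clipped term cancels a fraction between zero and one of the nominal motion. The change in the coefficient adds $O(H/b)=o(1)$. The speed is therefore at most $(1-\varepsilon)v+o(1)\le v$.

In chain mode, neighbors have the same nominal height, so their relative position is $(g,0)+O(gH/b)$. As $1.5d_c\le g\le(1-\varepsilon)r_c$, they stay within range and keep a horizontal gap of at least $d_c$. In block mode the row is rigid.

When the agent on lane $\bar q_1$ has nominal height within $vm$ of $q_2$, we have $\chi=1$, and its actual position is exactly $q$. This lasts at least $m$ steps.

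Finally, Lemma V.1 shows that an eligible target is flagged and isolated with probability $1-o(1)-O(b^2H^{-2-\varepsilon})=1-o(1)$. ∎

### B. Reduction of Adaptive Search to Coverage

Let $\mathbb P_q$ be the law with the target at $q$. Let $\mathbb P_0$ be the law when every cell is empty. Given a horizon $T$, a radius $\rho$ and a trajectory, define
$$j_t(z)=\kappa\sum_i\max\{\rho,\|z-x_i(t)\|\}^{-\alpha},\qquad J(z)=\sum_{t<T}j_t(z).$$
Let $\mathcal N$ be the set of points of $X$ that come within $2\rho$ of an agent before time $T$. The *covered set* is
$$\mathcal E=\mathcal N\cup\{z\in X:J(z)\ge(2-\varepsilon)\log\rho\}.$$

**Lemma V.3 (Reduction).** *Suppose that $\rho\to\infty$, $\rho\le R$ and $nT\Lambda=O(R^2\log\rho)$. Then, uniformly over admissible strategies,*
$$\mathbb P(\tau\le T)\le\mathbb E_0\,\phi(\mathcal E)+o(1).$$

*Proof.* **Step 1: Truncation.** On $\mathcal F_t$, the density $d\mathbb P_q/d\mathbb P_0$ is $Z_t(q)=\prod_{k<t}\ell_k(q)$. Here $\ell_k=P_d/P_{fa}$ after a positive report, and $\ell_k=(1-P_d)/(1-P_{fa})$ otherwise. Set
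$$B=\rho^{2-\varepsilon/2},\qquad \sigma_q=T\wedge\inf\{t:Z_t(q)\ge B\},\qquad Z(q)=Z_{\sigma_q}(q).$$
Then $Z(q)\le B/P_{fa}$. If $Z(q)<B$, then $Z_T(q)<B$, so
$$\mathbb P_q(\tau\le T,\hat p=q)\le\mathbb P_q(Z(q)\ge B)+B\,\mathbb P_0(\tau\le T,\hat p=q).$$
Since $\phi(q)=O(R^{-2})$, $B=o(R^2)$ and $\eta\to0$, averaging gives
$$\mathbb P(\tau\le T)\le\sum_q\phi(q)\,\mathbb P_q(Z(q)\ge B)+o(1). \tag{5}$$

**Step 2: Evidence requires exposure.** Let $\sigma'_q$ be the first time $t$ at which one of the following holds:

- an agent is within $\rho$ of $q$;
- $j_t(q)>\rho^{-1/2}$;
- $\sum_{k\le t}j_k(q)\ge(2-3\varepsilon/4)\log\rho$.

This is a stopping time, because $x(t)$ is $\mathcal F_t$-measurable. For $t<\sigma'_q$ we have $c_0s(q,x(t))=(1+o(1))j_t(q)=o(1)$. By (1), under $\mathbb P_q$ the increment $\log\ell_t(q)$ then has conditional mean $(1+o(1))j_t(q)$ and conditional variance $O(j_t(q))$.

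Up to $\sigma'_q$, the process $\log Z_t(q)$ therefore has drift at most $(2-3\varepsilon/4+o(1))\log\rho$. Its martingale part has variance $O(\log\rho)$. By Doob's inequality, the process reaches $\log B$ by time $\sigma'_q$ with probability $O(1/\log\rho)$. Changing measure at $\sigma_q$ gives
$$\mathbb P_q(Z(q)\ge B)\le\mathbb P_q(\sigma'_q<\sigma_q)+o(1)\le\mathbb E_0[Z(q)\mathbf 1\{\sigma'_q<T\}]+o(1). \tag{6}$$

**Step 3: Averaging over boxes.** Under $\mathbb P_0$, the multipliers $\ell_t(q)$ of distinct cells are conditionally independent with mean one. Hence the product of two stopped likelihood ratios is a martingale. For every planner, the variables $Z(q)$ are thus uncorrelated, with mean one and variance at most $B/P_{fa}$.

Partition $X$ into boxes of side $\beta=\lceil\rho^{1-\varepsilon/8}\rceil$, cut off at the boundary. By Cauchy–Schwarz,
$$\sum_{\text{boxes }A}\mathbb E_0\Big|\sum_{q\in A}\phi(q)(Z(q)-1)\Big|=O\Big(\frac{R^2}{\beta^2}\cdot\frac{\beta\sqrt B}{R^2}\Big)=o(1).$$
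This estimate controls all unions of boxes at once, including unions chosen from the data. Let $\mathcal U$ be the union of the boxes containing a cell with $\sigma'_q<T$. Then (5) and (6) yield
$$\mathbb P(\tau\le T)\le\mathbb E_0\,\phi(\mathcal U)+o(1).$$

**Step 4: Comparison with $\mathcal E$.** As $\beta=o(\rho)$, each $j_t$ varies by a factor $1+o(1)$ within a box. Therefore $\mathcal U\subseteq\mathcal E\cup\mathcal S$, where
$$\mathcal S=\{z\in X:\max_{t<T}j_t(z)\ge\rho^{-1/2}/2\}.$$
The speed limit implies that $j_t(z)$ changes by a bounded factor over $\lceil\rho\rceil$ consecutive steps. Also, $\int_Xj_t=O(n\Lambda)$. Applying Markov's inequality once in each such window gives
$$|\mathcal S|=O\big((T/\rho+1)\,n\Lambda\sqrt\rho\big)=o(R^2).$$
Thus $\phi(\mathcal S)=o(1)$ for every trajectory. ∎

### C. Coverage Under Quadratic Cost

A connected team can cover a point either by passing nearby or by observing it from afar. We next show that these two coverage rates do not add.

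On $\mathbb Z^2$, put $\Gamma(k)=\|k\|^{-2}$ for $k\ne0$, and $\Gamma(0)=3$.

**Lemma V.4 (Shared Budget).** *There is an absolute constant $C$ with the following property. Let $\nu\ge0$ be finitely supported on $\mathbb Z^2$, with total mass $|\nu|$, and let*
$$\Omega=\{k:(\Gamma*\nu)_k>\pi\log(1+|\nu|)+C\}.$$
*Then $|\Omega|+\sum_{k\notin\Omega}\min\{1,\nu_k\}\le|\nu|$.*

*Proof.* Let $\Delta$ be the discrete Laplacian. We first check that $\Delta\Gamma\ge0$ away from the origin. If $\|k\|=1$, the four neighboring values sum to $17/4$. If $r=\|k\|>1$, convexity shows that they sum to
$$\sum_{i=1}^2\frac{2(r^2+1)}{(r^2+1)^2-4k_i^2}\ge\frac{4(r^2+1)}{r^4+1}\ge\frac4{r^2}.$$

Now let each site repeatedly share its mass in excess of one equally among its neighbors. By [15, Lemma 3.1], the total emitted mass converges to a finite function $\omega\ge0$, and the final configuration satisfies $\bar\nu=\nu+\Delta\omega\le1$. A site that has emitted mass retains one unit, so $\bar\nu=1$ wherever $\omega>0$. In particular, $\omega$ has finite support. It follows that $|\bar\nu|=|\nu|$ and $\bar\nu\ge\min\{1,\nu\}$.

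If $\omega_k=0$, then
$$(\Gamma*\bar\nu)_k-(\Gamma*\nu)_k=\sum_{k'\ne k}\omega_{k'}\,\Delta\Gamma(k-k')\ge0.$$
Since $0\le\bar\nu\le1$, the value $(\Gamma*\bar\nu)_k$ is at most the sum of the $\lceil|\nu|\rceil$ largest values of $\Gamma$. That sum is at most $\pi\log(1+|\nu|)+C$. Hence $\Omega\subseteq\{\omega>0\}$, so $\bar\nu=1$ on $\Omega$. Summing $\bar\nu$ proves the claim. ∎

**Lemma V.5 (Coverage Rate).** *Let $\alpha=2$ and $T=O(R^2/(nW))$. There is a radius $\rho$ satisfying the hypotheses of Lemma V.3 such that every feasible trajectory has*
$$|\mathcal E|\le(1+\varepsilon)\,nWT+o(R^2).$$

*Proof.* **Case 1: $W=W_f$.** Take $\rho=\log R/(\log\log R)^2$. Then $nT\Lambda=O(R^2\log\rho)$ and $|\mathcal N|=O(n\rho T+n\rho^2)=o(R^2)$. Moreover,
$$\int_XJ\le(1+o(1))\,2\pi\kappa\,nT\log R .$$
Markov's inequality gives the claim, because $\log\rho\sim\log\log R$ and $2/(2-\varepsilon)<1+\varepsilon$.

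**Case 2: $W=\max\{W_c,vr_c\}\le W_f$.** Put
$$w=nW,\qquad\lambda=\log w,\qquad\rho=w/\lambda^2,\qquad\rho'=w/\lambda,\qquad L=w\lambda .$$
By (A2), $\pi\kappa\theta\,n\Lambda/\log(n\Lambda)\le w\le n\Lambda$ for large $R$. Thus $\log\rho\sim\lambda\sim\log(n\Lambda)$, and the hypotheses of Lemma V.3 hold. The team has diameter at most $nr_c\le w/v$. Since $W\ge2vd_c$, we also have $nT=O(R^2)$.

*Occupation.* Tile the plane by squares $A_k$, $k\in\mathbb Z^2$, of side $L$. Let $t_k$ count the steps $t<T$ at which agent 1 is within $2w/v$ of $A_k$. Averaged over shifts of the tiling, $\sum_kt_k$ is at most $(1+4/(v\lambda))^2T$. Choose a shift satisfying this bound, and set
$$\nu_k=(1+\varepsilon)wt_k/L^2,\qquad\text{so that}\qquad L^2|\nu|\le(1+\varepsilon+o(1))\,wT. \tag{7}$$

*Points passed nearby.* The $r$-neighborhood of a connected team has area at most $2nr_cr+\pi r^2$. To see this, add the agents' discs along a spanning tree: each disc after the first adds area at most $2r_cr$.

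Let $\psi_t(z)=(1-\min_i\|z-x_i(t)\|/\rho')^+$. The difference $\psi_{t+1}-\psi_t$ has size at most $v/\rho'$. It vanishes outside the $(\rho'+v)$-neighborhood of the team at time $t$. Since $nvr_c\le w$,
$$\tfrac12\int|\psi_{t+1}-\psi_t|\le(1+o(1))\,w.$$
On $\mathcal N$ we have
$$1-2/\lambda\le\max_{t\le T}\psi_t\le\tfrac12(\psi_0+\psi_T)+\tfrac12\sum_{t<T}|\psi_{t+1}-\psi_t| .$$
Only steps counted by $t_k$ contribute to the last sum on $A_k$. Integrating over $A_k$ gives
$$|\mathcal N\cap A_k|\le L^2\min\{1,\nu_k\}+e_k, \tag{8}$$
where the terms $e_k\ge0$ come from $\psi_0+\psi_T$ and sum to $O(w^2)=o(R^2)$.

*Points observed from afar.* Write $J=J'+J''$, where $J'(z)$ collects the steps with $\|z-x_1(t)\|\le L\lambda$. Then
$$\int J'=O\big(nT\log(L\lambda/\rho)\big)=O(R^2\log\lambda).$$
Hence $J'\le\sqrt\lambda$ outside an exceptional set of area $o(R^2)$.

Consider any other step, with $z\in A_k$ and $x_1(t)\in A_{k'}$. Every agent is then at distance $(1+o(1))L\|k-k'\|$ from $z$. Therefore
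$$J''(z)\le\frac{(1+o(1))\,\kappa}{(1+\varepsilon)W}\,(\Gamma*\nu)_k .$$
By (7), $|\nu|=O(R^2/n^2)$. Let $\Omega$ be as in Lemma V.4. For $k\notin\Omega$, the inequality $W\ge W_c$ gives
$$J''(z)\le\frac{(1+o(1))\,2\pi\kappa\log(R/n)}{(1+\varepsilon)W}\le\frac{2+o(1)}{1+\varepsilon}\log\rho .$$
Since $2/(1+\varepsilon)<2-\varepsilon$, every point of $\mathcal E$ in such a square lies in $\mathcal N$ or in the exceptional set. By (8) and Lemma V.4,
$$|\mathcal E|\le L^2\Big(|\Omega|+\sum_{k\notin\Omega}\min\{1,\nu_k\}\Big)+o(R^2)\le L^2|\nu|+o(R^2).$$
Now apply (7). ∎

### D. Optimal Search Time

**Theorem V.6 (Quadratic cost).** *Let $\alpha=2$. For every range allowed by (A2),*
$$(1-o(1))\frac{MR^2}{nW}\le T^*\le(2+o(1))\frac{MR^2}{nW}.$$
*If $vr_c/W_f\to0$, or $vr_c/W_f\to\infty$, or $vr_c\le W_c$, then*
$$T^*\sim\frac{MR^2}{nW}.$$
*In particular, this equivalence holds for every fixed $r_c$ and for $r_c=\infty$.*

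*Proof.* **Lower bound.** Let $\Phi(u)=\sup\{\varphi(A):|A|\le u\}$, which is a Lipschitz function. If $\varphi^*$ is the decreasing rearrangement of $\varphi$, then
$$\int_0^\infty(1-\Phi(u))\,du=\int_0^1u\,\varphi^*(u)\,du=M.$$
For each fixed $u$, Lemmas V.3 and V.5 give
$$\mathbb P\big(\tau\le uR^2/(nW)\big)\le\Phi((1+\varepsilon)u)+o(1).$$
Fatou's lemma yields $\liminf\,nW\,\mathbb E\tau/R^2\ge M/(1+\varepsilon)$. Let $\varepsilon\to0$.

**Upper bound.** Either sweep of $S$ takes $(1+o(1))|S|/(nW_s)$ steps. Within the enlarged square, the sampled agent positions form a periodic pattern of density $1/W_s$. A period cell has diameter at most $d_0$, where $d_0=2n\log^2R$ for the compact sweep and $d_0=\log^2R$ for the spread sweep.

For $q\in S$, count only positions at distances between $d_0\log R$ and $R/\log R$. Comparison with an integral gives
$$I(q)\ge(1-o(1))\frac{2\pi\kappa}{W_s}\log\frac{R}{d_0\log^2R}.$$
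The last logarithm is asymptotic to $\log(R/n)\ge\theta\log R$ for the compact sweep, and to $\log R$ for the spread sweep. Since $2/(1-\varepsilon)>2+2\varepsilon$, every cell of $S$ is eligible in all three settings.

By Lemma V.2 and $W_f=o(\Lambda)$, screening and inspecting $S$ take at most $(1+O(\varepsilon)+o(1))\,\Theta|S|/n$ steps. In the three settings,
$$\Theta_{(a)}=\frac1{W_c},\qquad \Theta_{(b)}=\frac2{\theta W_f}+\frac1{vr_c},\qquad \Theta_{(c)}=\frac1{\min\{W_f,vr_c\}}+\frac1{vr_c}.$$

Each round finds the target with probability $1-o(1)$, wherever it is. Failed rounds therefore add $o(\Theta R^2/n)$ to the expected time. The expected number of tests is $O(R^2)$, so the error probability is $O(\eta/R)\le\eta$. Thus Algorithm 1 is admissible, and
$$\mathbb E\tau\le(1+O(\varepsilon)+o(1))\,\frac{\Theta R^2}{n}\cdot\frac1{N^2}\sum_jj\,\phi(S_j).$$
We have $\sum_jj\,\phi(S_j)=\frac12+\frac12\sum_{j,k}\min\{\phi(S_j),\phi(S_k)\}$. The averages of $\varphi$ over the squares converge to $\varphi$ in $L^1$. Hence $N^{-2}\sum_jj\,\phi(S_j)\to M$ as $N\to\infty$.

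It remains to choose the setting.

- If $vr_c\le W_c$, then $\Theta_{(a)}=1/W$.
- If $W_c<vr_c=o(W_f)$, then $\Theta_{(b)}\sim1/W$.
- Whenever $vr_c>W_c$, we have $\Theta_{(c)}=1/W+1/(vr_c)\le2/W$. This is asymptotic to $1/W$ if $vr_c/W_f\to\infty$.

Let $N\to\infty$ and $\varepsilon\to0$. ∎

**Theorem V.7 (Subquadratic cost).** *Let $1<\alpha<2$. Put $H=n\Lambda$ if $r_c\log R/\Lambda\to0$, and $H=\Lambda$ if $r_c\log R/\Lambda\to\infty$. In either case,*
$$T^*\sim VT_0,\qquad T_0=\frac{2R^\alpha\log H}{\kappa n}.$$

*Proof.* The scale $T_0$ has order $R^2\log R/(n\Lambda)$, so $R=o(T_0)$.

**Lower bound.** Fix $u$, and apply Lemma V.3 with $T=\lfloor uT_0\rfloor$ and $\rho=H/\log^2R$.

If $H=\Lambda$, then $|\mathcal N|=O(n\rho T+n\rho^2)=o(R^2)$. If $H=n\Lambda$, then $\mathcal N$ lies within $nr_c+2\rho=o(n\Lambda/\log R)$ of the path of agent 1. Its area is again $o(R^2)$.

The rescaled occupation measures
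$$\mu_u=\frac1{nT_0}\sum_{t<\lfloor uT_0\rfloor}\sum_i\delta_{x_i(t)/R}$$
form a schedule, and $J(z)\le2\log H\cdot U\mu_u(z/R)$. As $\log\rho\sim\log H$,
$$\mathbb P(\tau>uT_0)\ge\mathbb E_0\,\varphi\{U\mu_u<1-\varepsilon\}-o(1). \tag{9}$$

Suppose the integral in (2), restricted to $[0,u_0]$, equals $F$ for some schedule. The uncovered prior mass at $u_0$ is then at most $F/u_0$. Adding a unit mass at the center covers it in one more unit of time. Hence $F\ge V/(1+1/u_0)$.

Apply this observation to the schedule $\mu_{(1-\varepsilon)u}/(1-\varepsilon)$, and integrate (9) over $[0,u_0]$ by bounded convergence. This gives
$$\liminf\frac{\mathbb E\tau}{T_0}\ge\frac{(1-\varepsilon)V}{1+1/u_0}.$$
Let $u_0\to\infty$ and $\varepsilon\to0$.

**Upper bound.** Choose a schedule of cost at most $V+\varepsilon$. We may take it to be supported in the unit square, since projecting onto the square can only increase potentials there. Its cost is $\int\varphi(z)u(z)\,dz$, where $u(z)=\inf\{u:U\mu_u(z)\ge1\}$.

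For $1\le k\le\lceil\varepsilon^{-2}\rceil$, move the increment $\mu_{k\varepsilon}-\mu_{(k-1)\varepsilon}$ to a fine finite grid and multiply it by $1+3\varepsilon$. Give these measures to Algorithm 1, in the mode corresponding to $H$. Let $\tilde\mu_k$ be the sum of the first $k$.

The kernel $\|z\|^{-\alpha}$ is locally integrable, so its translates are continuous in local $L^1$. We can therefore choose the grid, independently of $R$, so that outside a set of prior mass $\varepsilon^2$,
$$U\mu_{k\varepsilon}(z)\ge1\ \Longrightarrow\ U\tilde\mu_k(z)\ge1+2\varepsilon\qquad\text{for all these }k.$$
Cells within $R/\log R$ of a screening location have total prior mass $o(1)$. Any other cell has dose at least $(1-o(1))\,2\log H\cdot U\tilde\mu_k(z)$ after stage $k$, for every point $Rz$ in the cell.

By Lemma V.2 and the hypothesis on $r_c$, inspection and repositioning in these stages take $o(T_0)$ steps in total. Apart from an event of probability $\varepsilon^2+o(1)$, a target at $Rz$ with $u(z)<1/\varepsilon$ is thus found by time
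$$(1+3\varepsilon)(u(z)+\varepsilon)T_0+o(T_0).$$

Step 3 gives every cell a dose of at least $(4-o(1))\log H$. It therefore finishes in expected time $O(T_0)$, with a constant independent of $\varepsilon$. Every remaining case costs at most $(1+O(\varepsilon))T_0/\varepsilon$ in expectation. For $u(z)\ge1/\varepsilon$, this is at most $(1+O(\varepsilon))u(z)T_0$. The exceptional event contributes $O(\varepsilon)T_0$.

Hence $\mathbb E\tau\le(V+O(\varepsilon)+o(1))T_0$. The error probability is bounded as in Theorem V.6. Let $\varepsilon\to0$. ∎

**Corollary V.8 (Price of connectivity; cost of discarding reports).** *Fix $r_c<\infty$. Let $\Pi$ be the ratio of $T^*$ to its value at $r_c=\infty$.*

*(i) If $\alpha<2$, or if $\alpha=2$ and $n=R^{o(1)}$, then*
$$\Pi\sim1+\frac{\log n}{\log\Lambda}.$$
*In these cases the leading term of $T^*$ depends on neither $v$ nor $r_c$.*

*(ii) If $\alpha=2$ and $n=R^{a+o(1)}$ with $0<a<1$, then*
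$$\Pi\sim\min\Big\{\frac a{1-a},\frac{\pi\kappa}{vr_c}\Big\}\frac{\log R}{\log\log R}.$$
*Block mode is asymptotically optimal for $a\le\pi\kappa/(\pi\kappa+vr_c)$, and chain mode for larger $a$.*

*(iii) Fix $\delta<1-P_{fa}$. Suppose a strategy uses only reports whose miss probability is at most $\delta$, as the planners in [1] do. Then $\mathbb E\tau/T^*\ge c\,\Lambda/\log(n\Lambda)$ for some $c>0$ and all large $R$.*

*Proof.* Parts (i) and (ii) follow by substitution in Theorems V.6 and V.7.

For (iii), a usable report has SNR bounded below by a positive constant. Its cell is therefore within $O(n)$ of agent 1, so only $O(nT+n^2)$ cells supply usable reports before time $T$. Until $q$ supplies one, the strategy has the same law under $\mathbb P_q$ and $\mathbb P_0$. Thus
$$\mathbb P_q(\tau\le T,\hat p=q)\le\mathbb P_0(q\text{ supplies a usable report before }T)+\mathbb P_0(\tau\le T,\hat p=q).$$
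Averaging gives $\mathbb P(\tau\le T)\le\eta+O((nT+n^2)/R^2)$. Hence $\mathbb E\tau\ge c'R^2/n$ for some $c'>0$. Both theorems give $T^*=O(R^2\log(n\Lambda)/(n\Lambda))$, which proves (iii). ∎

**Remark V.1 (Scope and limitations).**

*Transition windows.* For $\alpha=2$, when $vr_c>W_c$ and $r_c$ has the same order as $\log R/\log\log R$, we determine $T^*$ only within a factor of two. Theorem V.7 omits ranges of order $\Lambda/\log R$. Neither window contains a fixed range or $r_c=\infty$.

*Asymptotics.* Convergence is slow for $\alpha=2$, and $\kappa$ is small when $P_{fa}$ is very small. We make no claim about performance at the map size simulated in [1].

*Model.* Reports are independent and exactly modeled at all distances, and sharing is instantaneous. Our planners may leave $X$ by a distance $o(R)$. The lower bounds hold whether or not agents are confined to $X$.

## VI. CONCLUSION

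We determined the asymptotically optimal time for a connected sensor team to find a stationary target, and gave feasible planners that attain it. The governing quantity is the information a cell needs before false alarms become sparse enough to inspect. Free agents need $2\log\Lambda$ nats, while a compact connected team needs $2\log(n\Lambda)$. The ratio of these doses is the price of connectivity for subquadratic cost, and for quadratic cost with subpolynomial teams. For quadratic cost and a sufficiently large team, it is faster to sweep the region as a stretched chain.
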